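# On Probabilistic Complexity Between the Average and the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, the error with which a linear problem can be solved with probability $1-\delta$ from $n\le\ln(1/\delta)$ information operations. It is the average case error plus the *worst case* error on an explicit convex set, the $L_p$-centroid body of the measure with $p=\ln(1/\delta)$. This holds for every symmetric log-concave measure, every error norm and every class of linear information, adaptive or not. The range of $n$ is sharp in order: beyond it, adaption can reduce cardinality exponentially, even for a Gaussian measure restricted to a ball. For any fixed restricted Gaussian measure we also obtain a formula valid for all $n$.

## 1. Introduction

In this paper we ask how much is saved by allowing an algorithm to fail with probability $\delta$. Traub, Wasilkowski and Woźniakowski [TWW, §8.5] conjectured that on a bounded set of problem elements nothing is saved in the limit $\delta\to0$. Kon [K] proved this for radii of information when the target space is uniformly convex and the measure is nonvanishing. He also gave a counterexample in Wiener space. A limit theorem does not say what the complexity is at a given $\delta$, or how small $\delta$ must be before the worst case returns. These are the questions we address.

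Earlier answers at a given $\delta$ concern mainly Gaussian measures. For these, on the whole space, see [W], [TWW] and the work on probabilistic widths from [M] to [LW]. For bounded domains the closest work is that of Heinrich [H], who estimated probabilistic cardinalities for Sobolev imbeddings on large balls. We know of no earlier two-sided estimate for general measures and norms. Restriction to a ball destroys the property behind the Gaussian theory, that the conditional measure is independent of the data up to translation. Log-concavity survives, and it is all we will need.

We now describe the results; precise definitions are in Section 2. Let $S:F\to G$ be a bounded linear operator between separable real Banach spaces, and let $\Lambda\subseteq F^*$ be any class of permitted functionals. Let $X$ have a symmetric log-concave law $\mu$ on $F$. Examples are centered Gaussian measures, their restrictions to the unit ball $F_0$, and uniform measures on balanced convex bodies. For $p\ge2$ the *$L_p$-centroid body* (see [BGVV]) is

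$$Z_p=\{E(\xi X):\ \|\xi\|_{p'}\le1\},\qquad 1/p+1/p'=1,$$

where $\|\cdot\|_p$ is the norm of $L_p(\mu)$. It is the closed convex balanced set with

$$\sup_{h\in Z_p}u(h)=\|u\|_p\qquad(u\in F^*).$$

If the support of $\mu$ is $F_0$, the sets $Z_p$ increase to a dense subset of $F_0$.

Let $R^{\rm prob}_\delta(n)$ be the minimal probabilistic radius of adaptive information of cardinality $n$, and $R^{\rm non}_\delta(n)$ its nonadaptive version. Let $R^{\rm avg}(n)$ and $R^{\rm avg}_p(n)$ be the minimal mean and $L_p$-mean errors, and $R^{\rm wor}(n;A)$ the minimal worst case radius on a set $A$. Finally, put

$$r_p=\min\{r\ge0:\ \mu\{f:\operatorname{dist}(Sf,\,100\,SZ_p)\le r\}\ge1/2\}.$$

Unless otherwise stated, $c$, $C$ and the constants in $\asymp$ are positive and absolute.

**Theorem 1:** *Let $0<\delta\le e^{-2}$ and $p=\ln(1/\delta)$. For all $n\le p$,*

$$R^{\rm prob}_\delta(n)\ \asymp\ R^{\rm avg}(n)+R^{\rm wor}(n;Z_p).\tag{1.1}$$

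*Both sides are also equivalent to $R^{\rm non}_\delta(n)$, to $R^{\rm avg}_p(n)$, and to $r_p+R^{\rm wor}(n;Z_p)$.*

The number $r_p$ depends on neither $n$ nor $\Lambda$. Thus, above this error level, the probabilistic problem is equivalent to the worst case problem on $Z_p$. The proof shows that nonadaptive information which is optimal for $Z_p$ is optimal, up to a constant, in the probabilistic setting.

The upper bound cannot be obtained by discarding the complement of $Z_p$. For an infinite dimensional Gaussian measure, every multiple of $Z_p$ has measure zero.

For larger $n$ we have:

**Theorem 2:** *Let $\delta$ and $p$ be as above, $n\ge p$, and $\Psi=R^{\rm avg}(n)+R^{\rm wor}(n;Z_n)$. Then*

$$c\,\frac pn\,\Psi\le R^{\rm prob}_\delta(n)\le R^{\rm non}_\delta(n)\le C\Psi .$$

Adaption gains at most a factor 2 in the worst case on a ball, and nothing for a Gaussian measure on the whole space [TWW]. One might therefore expect that the factor $p/n$ can be removed. It cannot.

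**Theorem 3:** *Let $n\ge2$, $(2n^2\ln n)^{1/3}\le p\le n/16$ and $\delta=e^{-p}$. There is a finite dimensional problem, with $\Lambda=F^*$ and $\mu$ a centered Gaussian measure restricted to $F_0$, for which*

$$R^{\rm prob}_\delta(2n)\le256\,p/n,$$

*while for all $k\le\exp(p^3/n^2)$,*

$$R^{\rm non}_\delta(k)\ge1\qquad\text{and}\qquad R^{\rm wor}(k;Z_p)\ge1 .$$

So at $\delta=e^{-n}$ adaption gains only an absolute constant. At $\delta=e^{-\alpha n}$, with $\alpha$ small and fixed, it can gain a factor $c/\alpha$ over exponentially many nonadaptive functionals. For the gain from adaption in the randomized setting, see [H2] and [KNW].

The problem in Theorem 3 varies with $n$. For a fixed Gaussian measure on a fixed ball, which is the setting of the original conjecture, we can treat all $n$.

**Theorem 4:** *Let $\gamma$ be a centered Gaussian measure on $F$, let $K$ be the unit ball of its Cameron–Martin space, and let $\mu=\gamma(\,\cdot\mid F_0)$. Put $\beta=\gamma(\frac12F_0)$. For $0<\delta<(\beta/4)^4$, $p=\ln(1/\delta)$ and all $n$,*

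$$c_\beta R^{\rm non}_\delta(2n)\ \le\ R^{\rm avg}_\gamma(n)+R^{\rm wor}(n;F_0\cap\sqrt p\,K)\ \le\ C_\beta R^{\rm prob}_\delta(n).$$

*Here $R^{\rm avg}_\gamma$ is the minimal mean error for $\gamma$, and the constants depend only on $\beta$.*

**Example:** Restrict the $k$-fold integrated Wiener measure, $k\ge1$, to the ball $\|f^{(k)}\|_\infty\le1$, and use function values. For $n\ge2$ and small $\delta$, with constants depending on $k$,

$$R^{\rm prob}_\delta(n)\asymp\begin{cases}n^{-k}\min\{1,\sqrt p/n\}&\text{for integration,}\\[2pt] n^{-k}\min\{1,\sqrt{(p+\ln n)/n}\}&\text{for uniform approximation.}\end{cases}\tag{1.2}$$

The worst case order $n^{-k}$ returns at $\ln(1/\delta)\asymp n^2$ in the first problem, and at $\ln(1/\delta)\asymp n$ in the second.

**Remarks: 1.** The upper bounds in Theorems 1 and 2 use the comparison of weak and strong moments conjectured by Latała and proved in the recent preprint of Zhang [Z]. Some such input is necessary, since the case $n=0$ of Theorem 1 contains this comparison for symmetric measures. Sections 3, 5 and 6 do not use it.

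**2.** All results concern information complexity. We do not estimate combinatory cost.

## 2. Background and Definitions

**Definition 2.1:** *Adaptive information* of cardinality $n$ is a map $Nf=(y_1,\dots,y_n)$, where $y_i=L_i(y_1,\dots,y_{i-1})f$ and $L_i(y_1,\dots,y_{i-1})\in\Lambda$. We assume that $L_i(y_1,\dots,y_{i-1})f$ is jointly Borel in its arguments. The information is *nonadaptive* if the $L_i$ are constant. For $y\in\mathbb R^n$, let $N_y$ be the nonadaptive operator with components $L_i(y_1,\dots,y_{i-1})$. Note that $N^{-1}(y)=N_y^{-1}(y)$.

**Definition 2.2:** With $\operatorname{Rad}$ the Chebyshev radius in $G$, put

$$R(N,A)=\sup_y\operatorname{Rad}S(A\cap N^{-1}(y)),\qquad R^{\rm prob}_\delta(N)=\inf_{\mu(A)\ge1-\delta}R(N,A),$$

$$R^{\rm avg}_p(N)=\inf_\phi\big(E\|SX-\phi(NX)\|^p\big)^{1/p},\qquad R^{\rm avg}=R^{\rm avg}_1 .$$

The infima are over Borel sets and Borel maps. Minimal radii are infima over $N$ of cardinality at most $n$. In particular, $R^{\rm wor}(n;A)=\inf_N R(N,A)$.

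For nonadaptive $N$ let

$$\rho(N,A)=\sup\{\|Sh\|:h\in A,\ Nh=0\},$$

and let $\rho(n,A)$ be the infimum over such $N$ of cardinality at most $n$. For convex balanced $A$ we have the classical estimate [TWW, Chapter 4]

$$\rho(n,A)\le R^{\rm wor}(n;A)\le2\rho(n,A).\tag{2.1}$$

**Definition 2.3:** A Borel probability measure $\nu$ is *log-concave* if $\nu(\theta A+(1-\theta)B)\ge\nu(A)^\theta\nu(B)^{1-\theta}$ for compact $A,B$ and $0<\theta<1$.

By [B], this holds if and only if it holds for all finite dimensional linear images. A full dimensional image then has a log-concave density, and the norm has moments of all orders.

We use three inequalities for a log-concave random element $Y$. Let $\psi=\sup_j|w_j|$, for countably many continuous linear functionals $w_j$.

**(A)** (Grünbaum; see [LV].) For every continuous linear functional $u$, $P(uY\ge EuY)\ge1/e$.

**(B)** If $P(\psi(Y)\le s)\ge\alpha>0$, then $E\psi(Y)\le3s/\alpha$. This follows by integrating the inequality $P(\psi(Y)>ts)\le(1-\alpha)^{(t+1)/2}$, $t\ge1$, of Lovász and Simonovits and of Guédon [G].

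**(C)** ([Z, Theorem 1.1].) For $q\ge1$,

$$\|\psi(Y)\|_q\le E\psi(Y)+(2+2e)\sup_j\|w_jY\|_q .$$

The cited forms of (B) and (C) are finite dimensional. They extend to countable suprema by monotone convergence.

We make two normalizations. First, we replace $F$ by the closed span of the support of $\mu$, which changes none of the quantities in our theorems. Linearly independent functionals then have a joint density.

Second, in lower bounds we assume that every $N_y$ has linearly independent components. To arrange this, skip each functional which is a combination of those already evaluated. Then pad the information from a fixed list of $\min(n,\dim\operatorname{span}\Lambda)$ independent elements of $\Lambda$, until it has that cardinality. The new information is Borel and determines the old.

For linear $M:F\to\mathbb R^k$ with independent components, let $\Omega_M$ be the interior of the support of $MX$. Let $g_M$ be the log-concave density of $MX$ which is continuous on $\Omega_M$ and zero elsewhere. If $(M,U)$ has independent components, then $g_M(z)=\int g_{(M,U)}(z,t)\,dt$ for every $z$. Indeed, both sides are log-concave, agree almost everywhere, and vanish off $\Omega_M$. We abbreviate $g_{N_y}$ to $g_y$.

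The next lemma supplies conditional measures which can be used along every information path. For uniform measures on convex bodies, compare [KNU, (3.8)].

**Lemma 2.1:** *For each $z\in\Omega_M$ there is a log-concave probability measure $\mu_{M,z}$ on $M^{-1}(z)$ under which $U$ has density $g_{(M,U)}(z,\cdot)/g_M(z)$, whenever $(M,U)$ has independent components. For adaptive $N$, with $\mu_y=\mu_{N_y,y}$,*

$$\mu=\int_{\mathbb R^n}\mu_y\,g_y(y)\,dy,\qquad\qquad\int_{\mathbb R^n}g_y(y/s)\,dy=s^n\quad(s>0).\tag{2.2}$$

*Proof:* Let $\mu^i$ be $\mu$ conditioned on $|MX-z|<1/i$. The function $g_{(M,U)}$ is continuous at $(z,t)$ for almost every $t$. Hence the density of $U$ under $\mu^i$ converges almost everywhere to the stated density, and in $L_1$ by Scheffé's lemma.

To see that $(\mu^i)$ is tight, take increasing compact convex sets $C_j$ with $\mu(C_j)\to1$. The image under $M$ of $1_{C_j}\mu$ has a log-concave density $g^j$, and these densities increase almost everywhere to $g_M$. By convexity of $-\ln g^j$, they are continuous near $z$ for large $j$, and they converge at $z$. Thus

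$$\lim_i\mu^i(C_j)=g^j(z)/g_M(z)\xrightarrow[j\to\infty]{}1 .$$

So $\mu^i$ has a weak limit $\mu_{M,z}$ with the stated properties. As limits of quotients of integrals, $\mu_y$ and $g_y(y)$ are Borel in $y$ on the Borel set $\{y:y\in\Omega_{N_y}\}$.

If $L$ is independent of the components of $M$, comparison of finite dimensional distributions gives

$$g_M(z)\,\mu_{M,z}=\int g_{(M,L)}(z,t)\,\mu_{(M,L),(z,t)}\,dt .$$

Applying this $n$ times proves the first identity in (2.2). In particular, $NX$ has density $g_y(y)$. For the law of $sX$ this density is $s^{-n}g_y(y/s)$, which proves the second identity. $\square$

## 3. Lower Bounds for Adaptive Information

We begin by comparing centroid bodies with level sets. The comparison is known in substance (see [BGVV]), and we include a proof to fix the constants.

**Lemma 3.1:** *Let $W\in\mathbb R^k$ have an even log-concave density $g=g(0)e^{-V}$. Let $q\ge2$ and $k\le3q/2$.*

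*(a) If $x$ lies in the $L_q$-centroid body of $W$, then $V(x/4)\le q$.*

*(b) For linear $\ell$ and $V(x)<\infty$, we have $|\ell(x)|\le16\|\ell(W)\|_q(1+V(x)/q)$.*

*Proof:* The function $V$ is convex and nonnegative, with $V(0)=0$. So the norm with unit ball $D=\{V\le q\}$ satisfies $|x|_D\le1+V(x)/q$. Also $V(x/2)\le V(x)/2$, whence

$$Ee^{V(W)/2}\le g(0)\int e^{-V(x/2)}dx=2^k .$$

Since $V^q\le(2q/e)^qe^{V/2}$, we obtain $\big\||W|_D\big\|_q\le1+2^{5/2}/e<4$. Hölder's inequality gives (a).

For $x\in D$, log-concavity gives $g(2w-x)\le g(w)^2/g(x)\le e^qg(w)$. So $(W+x)/2$ has density at most $2^ke^qg$. Its mean is $x/2$, and therefore

$$|\ell(x)|\le2\cdot2^{3/2}e\,\|\ell(W)\|_q\le16\|\ell(W)\|_q .$$

The bound on $|x|_D$ now gives (b). $\square$

In the next two lemmas $q\ge2$, and $N$ is adaptive of cardinality $n\le q$. Thus Lemma 3.1 applies in dimension $n+1$.

The first lemma produces pairs of problem elements with the same information. Near the boundary of the support there may be no room for such a pair, so we first contract the measure. By (2.2), the cost of this depends on $n$ and not on the dimension of $F$.

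**Lemma 3.2:** *If $2\le p\le q$ and $\delta=e^{-p}$, then*

$$R^{\rm prob}_\delta(N)\ge\frac p{32q}\,\inf_y\rho(N_y,Z_q).$$

*Proof:* Put $\eta=p/(8q)$. If the lemma is false, there are $A$ and $\epsilon$ with $\mu(A)\ge1-\delta$, $R(N,A)<\epsilon$, and $\rho(N_y,Z_q)>4\epsilon/\eta$ for all $y$.

Fix $y$. Choose $h\in Z_q\cap\ker N_y$ and a unit vector $v\in G^*$ such that $u=vS$ satisfies $b:=u(h)/4>\epsilon/\eta$. Since $u(h)\ne0$, the functional $u$ is independent of the components of $N_y$. Let $g=g(0)e^{-V}$ be the density of $W=(N_yX,uX)$.

The point $(0,4b)$ is the image of $h$, so it lies in the $L_q$-centroid body of $W$. Lemma 3.1(a) gives $V(0,\pm b)\le q$. Writing

$$(y,t\pm\eta b)=(1-\eta)\frac{(y,t)}{1-\eta}+\eta(0,\pm b),$$

we obtain from convexity and $V\ge0$ that

$$g(y,t\pm\eta b)\ge e^{-\eta q}\,g\Big(\frac{y}{1-\eta},\frac t{1-\eta}\Big).$$

The set $u(A\cap N^{-1}(y))$ lies in an interval $I$ of length $2\epsilon<2\eta b$. For each $t$, at least one of $t\pm\eta b$ lies outside $I$. Hence

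$$2g_y(y)\,\mu_y(F\setminus A)\ge2\int_{\mathbb R\setminus I}g(y,t)\,dt\ge e^{-\eta q}(1-\eta)\,g_y\Big(\frac y{1-\eta}\Big).$$

If $g_y(y)=0$, all terms are zero. The outer terms do not involve $h$ or $v$, so these need not be chosen measurably.

Now integrate in $y$, using (2.2) and $1-\eta\ge e^{-2\eta}$:

$$2e^{-p}\ge e^{-\eta q}(1-\eta)^{n+1}\ge e^{-4\eta q}=e^{-p/2}.$$

This is impossible for $p\ge2$. $\square$

**Lemma 3.3:** *If $\delta\le e^{-2}$, then $r_q\le2R^{\rm prob}_\delta(N)$.*

*Proof:* Call $y$ *central* if $g_y(y)>0$ and $g_y(y/2)\le2^{n+4}g_y(y)$. By (2.2) with $s=2$, the information $NX$ is central with probability at least $15/16$. We claim that for central $y$ the mean $m_y$ of $\mu_y$ lies in $100Z_q$.

Let $u\in F^*$ be independent of the components of $N_y$, and let $g(0)e^{-V}$ be the density of $(N_yX,uX)$. Then

$$\int e^{V(y,uf)/2}d\mu_y(f)\le\frac{g(0)}{g_y(y)}\int e^{-V(y/2,t/2)}dt=\frac{2g_y(y/2)}{g_y(y)}\le2^{n+5}.$$

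By Jensen's inequality, $\int V(y,uf)\,d\mu_y\le2(n+5)\ln2\le5q$. Lemma 3.1(b) gives $|u(m_y)|\le96\|u\|_q$.

If $u$ is a combination of the components of $N_y$, apply Lemma 3.1(b) to $W=N_yX$ instead. Here $e^{V(y)/2}\le e^{V(y)-V(y/2)}\le2^{n+4}$, and the same bound follows. The Hahn–Banach theorem proves the claim.

Now let $\mu(A)\ge1-\delta$ and $R(N,A)<\epsilon$. Then $S(A\cap N^{-1}(y))$ lies in a closed ball $B_y$ of radius $\epsilon$. If $\mu_y(A)\ge2/3$, then $Sm_y\in B_y$, since otherwise a separating functional would contradict (A).

Hence $\operatorname{dist}(Sf,100SZ_q)\le2\epsilon$ whenever $f\in A$, $\mu_{Nf}(A)\ge2/3$, and $Nf$ is central. Given $Nf=y$, the probability that one of the first two conditions fails is at most $3\mu_y(F\setminus A)$. So all three hold with probability at least $15/16-3\delta>1/2$. $\square$

## 4. Proof of Theorems 1 and 2

We will extend the seminorm $\|S\cdot\|$ from $\ker N$ to all of $F$ so that its weak moments are small. The extension is in the spirit of the linear algorithms with extended range of Packel [P]. The main point is to control its mean.

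**Lemma 4.1:** *Let $q\ge2$, and let $N$ be nonadaptive of cardinality $n\le q$. Then*

$$R^{\rm prob}_{e^{-q}}(N)+R^{\rm avg}_q(N)\le C\big(r_q+\rho(N,Z_q)\big).$$

*Proof:* Write $\rho=\rho(N,Z_q)$ and $d(f)=\operatorname{dist}(Sf,100SZ_q)$. For $\tau=(v,a)\in G^*\times\mathbb R^n$ put $w_\tau=vS-\langle a,N\cdot\rangle$. Duality in $L_q(\mu)$ gives

$$\min_a\|w_{(v,a)}\|_q=\sup\{E(\xi\,vSX):\|\xi\|_{q'}\le1,\ E(\xi NX)=0\}\le\rho\|v\|.$$

Take a sequence $v_j$ in the unit ball of $G^*$ which norms $G$, and choose $\tau_j=(v_j,a_j)$ with $\|w_{\tau_j}\|_q\le\rho$. Define

$$\psi_m=\max_{j\le m}|w_{\tau_j}|,\qquad\psi=\sup_m\psi_m .$$

Then $\psi(h)=\|Sh\|$ for $h\in\ker N$.

Fix $m$, and let $T$ be the absolutely convex hull of $\tau_1,\dots,\tau_m$. Then $\psi_m=\sup_{\tau\in T}|w_\tau|$, and each $\tau=(v,a)\in T$ has $\|v\|\le1$ and $\|w_\tau\|_q\le\rho$.

Let $T'$ be the projection of $T$ to $\mathbb R^n$. By the usual volume argument, $T'$ is covered by at most $5^n$ translates of $\frac12T'$ with centers in $T'$. Lift these centers to a set $\Gamma\subseteq T$. Every $\tau\in T$ can then be written as

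$$\tau=\tau'+\tfrac12\tau''+(v_0,0),\qquad\tau'\in\Gamma,\quad\tau''\in T,\quad(v_0,0)\in\tfrac52T .$$

Here $\|v_0\|\le5/2$ and $\sup_{Z_q}|v_0S|=\|v_0S\|_q\le5\rho/2$. It follows that $|v_0Sf|\le\frac52(d(f)+100\rho)$. Taking the supremum over $\tau$ and absorbing $\frac12\psi_m$, we get

$$\psi_m\le2\max_{\tau\in\Gamma}|w_\tau|+5d+500\rho .$$

The maximum over $\Gamma$ has $L_q$ norm at most $5^{n/q}\rho\le5\rho$, so it exceeds $10\rho$ with probability at most $1/4$. Also $d\le r_q$ with probability at least $1/2$. Thus

$$\mu\{\psi_m\le5r_q+520\rho\}\ge1/4 .$$

By (B) and (C), $\|\psi_m\|_q\le C(r_q+\rho)$. Letting $m\to\infty$ gives the same bound for $\|\psi\|_q$.

The set $A=\{\psi\le e\|\psi\|_q\}$ has measure at least $1-e^{-q}$. If $f,f'\in A$ and $Nf=Nf'$, then

$$\|Sf-Sf'\|=\psi(f-f')\le2e\|\psi\|_q .$$

This bounds the probabilistic radius.

Finally, let $X'$ be a conditionally independent copy of $X$ given $NX$. By Jensen's inequality, the algorithm $E(SX\mid NX)$ has $L_q$ error at most $\|\psi(X-X')\|_q\le2\|\psi\|_q$. $\square$

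*Proof of Theorems 1 and 2:* Put $q=\max(p,n)$ and $\Theta=r_q+\rho(n,Z_q)$. Lemmas 3.2, 3.3 and 4.1 give

$$c\,\frac pq\,\Theta\le R^{\rm prob}_\delta(n)\le R^{\rm non}_\delta(n)\le C\Theta,\qquad R^{\rm avg}(n)\le R^{\rm avg}_q(n)\le C\Theta .$$

Lemma 3.3 and Markov's inequality give

$$r_q\le2R^{\rm prob}_{e^{-2}}(n)\le2e^2R^{\rm avg}(n).$$

Together with (2.1), these estimates show that

$$\Theta\asymp r_q+R^{\rm wor}(n;Z_q)\asymp R^{\rm avg}(n)+R^{\rm wor}(n;Z_q).$$

For $q=n$ this proves Theorem 2. For $q=p$ it proves Theorem 1, once we note that $R^{\rm prob}_\delta(n)\le eR^{\rm avg}_p(n)$ by Markov's inequality. $\square$

## 5. The Power of Adaption and the Proof of Theorem 3

We construct a ball in which a large coordinate $x_i$ forces a certain group of auxiliary coordinates $t_j$ away from $\pm1$. After reading the $t_j$, an adaptive algorithm can exclude almost every $i$.

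*Proof of Theorem 3:* Put

$$\theta=\frac{16p}n,\quad a=\sqrt p,\quad L=\frac{\theta^2p}{100},\quad m=\Big\lfloor\frac{e^L}4\Big\rfloor,\quad s=1+\sqrt{2L},\quad D=\Big\lceil\frac{2L}\theta\Big\rceil .$$

The hypotheses give $\theta\le1$, $p\ge512\ln n$, and $L=2.56\,p^3/n^2\ge5\ln n$. It follows that

$$s\le\theta a,\qquad D\le p/50+1,\qquad m/p\ge\exp(p^3/n^2).$$

We first choose nonempty sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$, each of size at most $D$, such that

$$\text{every set }J\subseteq\{1,\dots,n\}\text{ with }|J|\ge\theta n/2\text{ misses fewer than }n\text{ of the }I_i.\tag{5.1}$$

Such a family is called a disperser, and the standard random construction provides one. Form each $I_i$ from $D$ independent uniform draws. It misses a given $J$ with probability at most $e^{-\theta D/2}\le1/(4m)$. So (5.1) fails with probability at most $2^nm^n(4m)^{-n}<1$.

Let $F=\mathbb R^m\times\mathbb R^n$, with unit ball

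$$F_0=\{(x,t):\ \|t\|_\infty\le1,\ \ |x_i|\le s+a(1-|t_j|)\text{ for all }i\text{ and all }j\in I_i\}.$$

Let $G=\ell_\infty^m$ and $S(x,t)=8x/a$. Let $\mu$ be the normalized restriction to $F_0$ of the centered Gaussian measure with independent coordinates, of variance $1$ for $x$ and variance $n$ for $t$.

We compare $\mu$ with the product $\pi$ of the standard Gaussian measure on $\mathbb R^m$ and the uniform measure on $[-1,1]^n$. Since $\pi\{\|x\|_\infty>s-1\}\le me^{-L}\le1/4$, we have $\pi(F_0)\ge3/4$. Also $e^{-1/2}\le e^{-\|t\|_2^2/2n}\le1$ on the cube. Thus

$$1/2\le d\mu/d\pi\le3\quad\text{on }F_0.\tag{5.2}$$

*The adaptive algorithm.* Read all the $t_j$, and let $J=\{j:|t_j|>1-\theta\}$. Under $\pi$, the size of $J$ is binomial with mean $\theta n$. Chernoff's bound and (5.2) give

$$\mu\{|J|<\theta n/2\}\le3e^{-\theta n/8}=3e^{-2p}\le\delta .$$

On this event we allow failure. Otherwise, read those $x_i$ for which $I_i\cap J=\emptyset$. By (5.1) there are fewer than $n$ of them. Every other coordinate satisfies $|x_i|\le s+\theta a\le2\theta a$, and we estimate it by $0$. The error is at most $16\theta=256p/n$.

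*The lower bounds.* Let $M$ consist of $k\le m/p$ arbitrary linear functionals. The space $H=\{h\in\mathbb R^m:M(h,0)=0\}$ has codimension at most $k$. So some coordinate vector $e_i$ has squared Euclidean distance at most $k/m\le1/p$ from $H$. Its orthogonal projection $h$ onto $H$ satisfies

$$\|h\|_2\le1,\qquad\|h-e_i\|_2\le1/a,\qquad h_i\ge1/2 .$$

Put $z=(ah/2,0)$. Then $Mz=0$ and $\|Sz\|\ge2$. Consider the symmetric set

$$B=\{(x,t):\ \|x\|_\infty\le s-1,\ |\langle x,h\rangle|\le2,\ \|t\|_\infty\le1,\ |t_j|\le1/2\text{ for }j\in I_i\}.$$

By Chebyshev's inequality, $\pi(B)\ge2^{-D-1}$. Translation by $\pm z$ changes $x_i$ by at most $a/2$, and the other coordinates of $x$ by at most $1/2$. Hence $B\pm z\subseteq F_0$.

Let $\nu_\pm$ be the translates of $\pi(\,\cdot\mid B)$ by $\pm z$. The formula for the Gaussian density and (5.2) give

$$d\nu_\pm/d\mu\le2^{D+2}e^{a+p/8}\le e^{p/2}.$$

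If $\mu(A)\ge1-\delta$, then $\nu_\pm(F\setminus A)\le e^{-p/2}<1/2$. So there is an $f\in B$ with both $f+z$ and $f-z$ in $A$. These two elements have the same information, and therefore $R(M,A)\ge\|Sz\|\ge2$.

Finally, $\xi=d\nu_+/d\mu$ satisfies $E(\xi X)=z$ and $\|\xi\|_{p'}\le\|\xi\|_\infty^{1/p}<2$. Thus $z/2\in Z_p$, and $\rho(M,Z_p)\ge1$. Inequality (2.1) completes the proof. $\square$

## 6. Gaussian Measures on Balls and the Proof of Theorem 4

Here we need only classical Gaussian facts, for which see [Bo]. Let $Y$ have law $\gamma$, and let $M$ be nonadaptive. The conditional mean $QY=E(Y\mid MY)$ is a linear function of $MY$, and $Y-QY$ is independent of $MY$. The law $\gamma^M$ of $Y-QY$ is a centered Gaussian measure on $\ker M$, with Cameron–Martin ball $K_M=K\cap\ker M$.

Put $\ell(M)=\int\|Sf\|\,d\gamma^M(f)$. By symmetry, $\ell(M)=R^{\rm avg}_\gamma(M)$. For adaptive $N$, the conditional measure $\gamma_y$ of Lemma 2.1 is a translate of $\gamma^{N_y}$. Hence $R^{\rm avg}_\gamma(n)$ is the infimum of $\ell(M)$ over nonadaptive $M$ of cardinality at most $n$.

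*Proof of Theorem 4:* Write $F_p=F_0\cap\sqrt p\,K$.

For the first inequality, let $M$ be nonadaptive. Anderson's inequality gives $\gamma^M(F_0)\ge\gamma(F_0)\ge\beta$. So the set

$$A_0=\{f\in F_0\cap\ker M:\ \|Sf\|\le2\ell(M)/\beta\}$$

has $\gamma^M(A_0)\ge\beta/2$. With $\Phi$ the normal distribution function, the Gaussian isoperimetric inequality gives

$$\gamma^M(A_0+tK_M)\ge\Phi\big(\Phi^{-1}(\beta/2)+t\big)\ge1-\beta\delta\qquad\text{for }t=C_\beta\sqrt p .$$

Thus $A=\{f\in F_0:f-Qf\in A_0+tK_M\}$ has $\mu(A)\ge1-\delta$.

If $f,f'\in A$ and $Mf=Mf'$, then $f-f'=f_0-f_0'+h$, with $f_0,f_0'\in A_0$ and $h\in2tK_M$. This identity also shows that $h\in4F_0$. Therefore

$$R^{\rm prob}_\delta(M)\le C_\beta\big(\ell(M)+\rho(M,F_p)\big).$$

Neither term increases when functionals are added. We take $n$ nearly optimal functionals for each term, and the first inequality follows.

For the second inequality, let $N$ be adaptive, and let $A\subseteq F_0$ satisfy $\mu(A)\ge1-\delta$ and $R(N,A)<\epsilon$. Under $\gamma$, we have $\gamma_y(\frac12F_0)\ge\beta/2$ with probability at least $\beta/2$. We have $\gamma_y(F_0\setminus A)\le4\delta/\beta$ except with probability at most $\beta/4$. Fix a $y$ with both properties, and put

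$$M=N_y,\qquad B=A\cap\tfrac12F_0\cap N^{-1}(y).$$

Then $\gamma_y(B)\ge\beta/4$, and $SB$ lies in a ball of radius $\epsilon$. Anderson's inequality and (B) give $\ell(M)\le12\epsilon/\beta$.

Suppose that some $h\in F_p\cap\ker M$ has $\|Sh\|>4\epsilon$. Then $B+h/2$ lies in $F_0\cap N^{-1}(y)$ and is disjoint from $A$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$4\delta/\beta\ge\gamma_y(B+h/2)\ge e^{-p/4}\gamma_y(B)^2\ge\delta^{1/4}(\beta/4)^2 .$$

This contradicts $\delta<(\beta/4)^4$. Hence $\rho(M,F_p)\le4\epsilon$, and (2.1) completes the proof. $\square$

*Proof of (1.2):* Here $F=\{f\in C^k[0,1]:f(0)=\dots=f^{(k)}(0)=0\}$, and $K$ is given by $\|f^{(k+1)}\|_2\le1$. The average case errors have order $n^{-k-1}$ for integration and $n^{-k-1/2}\sqrt{\ln n}$ for uniform approximation [R].

On $F_p$, piecewise polynomial interpolation gives worst case errors of order at most $n^{-k}\min\{1,\sqrt p/n\}$ and $n^{-k}\min\{1,\sqrt{p/n}\}$, respectively.

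For the converse, any $n$ nodes miss the interiors of at least $n$ of $2n$ equal subintervals. A smooth bump of height $\alpha n^{-k}$ on one of these has $\|f^{(k)}\|_\infty\asymp\alpha$ and $\|f^{(k+1)}\|_2\asymp\alpha\sqrt n$. The sum of $n$ such bumps has $\|f^{(k+1)}\|_2\asymp\alpha n$ and integral of order $\alpha n^{-k}$. Taking the largest admissible $\alpha$ in each case gives matching lower bounds. Theorem 4 now yields (1.2). $\square$
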